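# Identification and Estimation of Causal Peer Effects When Negative Controls Affect Tie Formation

Claude

*Autonomous unpublished manuscript*

## Abstract

Double negative controls separate peer influence from latent homophily, provided that people do not sort into relationships on the controls. Yet the most available controls, such as the baseline value of the behavior under study, are traits on which people visibly sort. We show that this exclusion restriction can be replaced. We let the probability of a tie be the product of an unknown function of latent traits and an unknown function, bounded and bounded away from zero, of both controls and a finite-valued treatment. The average causal peer effect is then nonparametrically identified, even with a continuous confounder. Besides latent ignorability, the result requires a bridge function, completeness of the negative control exposure and of the outcome, and a redundancy condition on the controls that we call irreducibility.

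For categorical data with $k\ge2$ latent classes, we count how much redundancy generic identification takes. If the outcome has at least $k$ values, then $k+1$ levels of each control are necessary and sufficient, and we give a closed-form estimator that is asymptotically normal for independent dyads. If the outcome is binary and the negative control outcome has $m>k$ levels, then the negative control exposure needs $k(k-1)/(m-k+1)$ levels plus a term between $k$ and $4k$.

## 1 Introduction

Friends and spouses resemble each other, and researchers want to know how much of the resemblance is due to influence. Two other explanations compete with it. People sort on traits that the analyst does not see, which is *latent homophily* (Shalizi and Thomas, 2011). They also sort on traits that the analyst does see, including the behavior under study, which is *manifest homophily* (Kandel, 1978).

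Each has a remedy when it acts alone. Manifest homophily is removed by adjusting for baseline variables. For latent homophily, Egami and Tchetgen Tchetgen (2021) use one baseline variable of the ego as a negative control outcome (NCO) and one of the peer as a negative control exposure (NCE). Their method reads the association between the ego's control and the peer's variables as a measurement of latent confounding.

The two remedies conflict. That reading is correct only if people do not sort on the controls, and a variable that is adjusted for can no longer serve as the NCO. The conflict is a practical one. The application of Egami and Tchetgen Tchetgen uses baseline grades as the NCO, and students choose friends partly by their grades (Flashman, 2012). The question is whether peer effects can be identified when every available control may enter tie formation, alongside the latent traits.

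We show that they can, when sorting on observed traits and sorting on latent traits combine multiplicatively. Neither factor is given a parametric form. The idea is to use redundancy in the controls. A redundant control has nonzero transformations whose mean is zero at every value of the confounder. Latent homophily cannot disturb these zero-mean relations, while manifest homophily rescales them. The rescaling can therefore be recovered from the data and undone.

Our main result, Theorem 1, turns this idea into nonparametric identification of the average causal peer effect, under the relevance, irreducibility and bridge conditions of Section 2. It uses connected pairs only, and it also identifies the odds ratios of manifest homophily. For categorical data with $k$ latent classes, Theorem 2 shows that irreducibility of the NCO cannot be dropped. It also shows that, when the outcome has at least $k$ values, generic identification takes exactly one level per control beyond the $k$ that valid controls require. Theorem 3 covers binary outcomes, which cannot be complete when $k>2$, through a connection with projective reconstruction.

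Section 2 treats the nonparametric model for dyads. Section 3 treats categorical data and estimation. Section 4 extends the model to networks, and Section 5 concludes. Proofs are in the supplementary material.

### Related Literature

We build on identification with two proxies (Kuroki and Pearl, 2014; Miao et al., 2018; Shi et al., 2020), which assumes that the NCO is independent of the NCE and the treatment given the confounder. We allow an unknown association between them. Once that association is removed, the last step of Theorem 1 is the bridge argument of Miao et al. (2018).

Other responses to doubtful assumptions include bias formulas (Cobzaru et al., 2022), bounds (Ghassami et al., 2023; Clark, 2026), and methods that require some of several candidate proxies to be valid (Yu et al., 2025). Methods based on three conditionally independent measurements (Hu and Schennach, 2008; Deaner, 2023; see Guo et al., 2025) do not apply, because our model contains no such triple. McFowland and Shalizi (2023) estimate latent positions from a growing network, which is not possible with isolated dyads.

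Two of our tools come from other fields. The algebra behind irreducibility appears in the theory of unbiased estimation (Bahadur, 1957), where Bondesson (1975) studied location families and Kagan and Konikov (2006) categorical families. Recovering a low-rank array from unknown rescalings is the projective reconstruction problem of computer vision (Sturm and Triggs, 1996). Generic uniqueness of the cameras, given their multilinear matching constraints, is due to Hartley and Schaffalitzky (2009); see also Ito et al. (2020). Step 3 in the proof of Theorem 3 rederives the case we need by an argument from web geometry (Pirio, 2009). The new parts of that proof are the count of how many points suffice and the passage across treatment arms.

## 2 Negative Controls That Affect Ties in Dyadic Data

### 2.1 Notation and Definitions

A dyad consists of an ego and a peer, and $S=1$ indicates a tie. Only tied dyads are sampled. Probabilities and expectations are conditional on $S=1$ unless stated otherwise, and further covariates are suppressed.

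The treatment $A$ is the peer's baseline behavior and takes finitely many values. The outcome $Y=Y(A)$ is the ego's behavior at follow-up, with $E|Y(a)|^2<\infty$. In this section $Y$ may be a vector, in which case means are read componentwise. The ego's control is $W$, the peer's control is $Z$, and $U$ is unobserved. We write $T=(Z,A)$. Observed variables have densities with respect to $\sigma$-finite measures $dy$, $dw$, $dz$, and $p$ denotes their joint and marginal densities. The target is the average causal peer effect (ACPE),

$$\tau(a,a')=E\{Y(a)-Y(a')\},\qquad a\ne a'.$$

### 2.2 Identification Challenge

Let $U_1$ and $U_2$ be the latent traits of the ego and the peer. Before selection they may be dependent, as under contextual confounding. Given these traits, let $(W,Y(\cdot))$ and $(Z,A)$ be independent, with laws that depend on $U_1$ and $U_2$ respectively. Suppose that

$$\Pr\{S=1\mid U_1,U_2,W,Z,A,Y(\cdot)\}=L(W,Z,A)\,K(U_1,U_2).\tag{1}$$

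Here $L$ is manifest homophily and $K$ is latent homophily. Put $U=U_1$, integrate out $U_2$, and absorb a constant into $L$. Among tied dyads, $(U,W,Z,A)$ then has law

$$L(w,z,a)\,f(w\mid u)\,g(z,a\mid u)\,\pi(du)\,dw\,dz,\tag{2}$$

where $f$ and $g$ are conditional densities and $\pi$ is a probability measure. The same form arises in the matching model of Choo and Siow (2006) when the surplus is the sum of an observed and a latent term. The usual negative control assumption corresponds to $L\equiv1$.

**Example (Linear Gaussian Model).** Let $A$ be binary and, with independent standard normal errors,

$$U=\delta A+e_0,\quad W=U+\gamma A+e_1,\quad Z=U+\kappa A+e_2,\quad Y(a)=\tau a+U+e_3.$$

This has the form (2) with the unbounded factor $L\propto e^{\gamma aw}$. Replacing $(\delta,\gamma,\kappa,\tau)$ by $(\delta-s,\gamma+s,\kappa+s,\tau+s)$ leaves the observed law unchanged for every $s$. The usual double negative control formula returns $\tau-\gamma$. Positive sorting on baseline behavior can thus hide a real peer effect. ∎

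### 2.3 Identification Assumptions

Call a positive measurable function a *weight* if it is bounded and bounded away from zero.

**Assumption 1 (Latent Ignorability).** For all $a$, $\;Y(a)\perp\!\!\!\perp(Z,A)\mid U,W$.

Thus the NCE still has no direct effect on the outcome, while $W$ may have one. Let $\rho_a(y\mid w,u)$ and $\mu_a(w,u)$ be the conditional density and mean of $Y(a)$.

**Assumption 2 (Separable Tie Formation).** The law of $(U,W,Z,A)$ is (2), where $f$ and $g$ are positive and $L$ is a weight.

All four factors are unknown. The restriction is that the odds ratios between $W$ and $(Z,A)$, given $U$, do not vary with $U$.

**Assumption 3 (Relevance).** For every $a$:

1. If $\zeta\in L^2(\pi)$ and $\int\zeta(u)g(z,a\mid u)\pi(du)=0$ for almost all $z$, then $\zeta=0$.
2. For almost every $w$, if $\zeta$ is bounded and $\int\zeta(u)\rho_a(y\mid w,u)f(w\mid u)\pi(du)=0$ for almost all $y$, then $\zeta=0$.

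Part 1 is the usual completeness of the NCE. Part 2 asks the same of the outcome. Any follow-up variables of the ego that satisfy Assumption 1 may be added to $Y$ for this purpose, whether or not the treatment affects them.

Next consider the transformations of the controls that have mean zero at every latent value:

$$\mathcal N_W=\Big\{q\in L^\infty:\int q(w)f(w\mid u)\,dw=0\ \ \pi\text{-a.e.}\Big\},$$

$$\mathcal N_{Z,a}=\Big\{q\in L^\infty:\int q(z)g(z,a\mid u)\,dz=0\ \ \pi\text{-a.e.}\Big\}.$$

**Definition 1.** A bounded function $c$ is a *multiplier* of such a space $\mathcal N$ if $cq\in\mathcal N$ for all $q\in\mathcal N$. The space is *irreducible* if every multiplier is constant almost everywhere.

**Assumption 4 (Irreducibility).** $\mathcal N_W$ and every $\mathcal N_{Z,a}$ are irreducible.

**Example (Categorical Variables).** Let $U$ have $k\ge2$ values, and let $f_w=f(w\mid\cdot)\in\mathbb R^k$ be the rows of a matrix $F$. Then $\mathcal N_W$ is the orthogonal complement of the column space of $F$. So $c$ is a multiplier exactly when some matrix $M$ satisfies

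$$f_w^\top M=c_wf_w^\top\quad\text{for all }w.\tag{3}$$

If the rows are linearly independent, every $c$ is a multiplier. Suppose instead that some $k+1$ rows are in *general position*, meaning that any $k$ of them are independent. Expanding one of them in the other $k$ shows that $M$ is scalar, so $\mathcal N_W$ is irreducible. In classical terms, a categorical control is irreducible exactly when its family of conditional laws has no nonconstant uniformly minimum variance unbiased estimator. ∎

A single measurement with Gaussian error, as in Section 2.2, has $\mathcal N_W=\{0\}$ and is reducible. The next lemma gives irreducible controls for a continuous confounder.

**Lemma 1.** *Let $\pi$ have support $\mathbb R^d$. Under $f(\cdot\mid u)$, let $W=(u+\eta,V)$, where the law of $(\eta,V)$ is free of $u$ and $\eta$ has a conditional Lebesgue density given $V$. If $|E(e^{i\omega^\top\eta}\mid V)|$ is not almost surely constant for any $\omega\ne0$, then $\mathcal N_W$ is irreducible.*

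The lemma covers a scalar Gaussian error whose variance takes two observed values. It also covers the following repeated measurements, for which we need one last assumption. Call $h(w,t)$ *dominated* if $|h(w,t)|\le \bar h(w)$ with $E\{\bar h(W)^2\}<\infty$.

**Assumption 5 (Outcome Confounding Bridge).** For every $a$ there is a dominated $h_a$ such that, for almost all $(t,u)$,

$$\int h_a(w,t)f(w\mid u)\,dw=\int L(w,t)\mu_a(w,u)f(w\mid u)\,dw.\tag{4}$$

When $L\equiv1$, this is the usual bridge condition.

**Example (Latent Space Model).** In (1), let $U_1,U_2$ be independent standard normal variables and let $K=\exp\{-(U_1-U_2)^2\}$. Let $W$ consist of two measurements of $U_1$, and $Z$ of two measurements of $U_2$, all with independent standard Laplace errors. Let $A$ be independent of $Z$ given $U_2$, with positive conditional probabilities. Let $Y(a)$ be $\mu_a(W,U_1)$ plus independent Gaussian noise, with $\mu_a(w,\cdot)$ strictly monotone. Suppose that $\mu_a$ and the weight $L(\cdot,t)$ are twice continuously differentiable, and that they and their first two derivatives have polynomial bounds free of $t$. Then Assumptions 1–5 hold (Section A.2). None of these distributions needs to be known to the analyst. ∎

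### 2.4 Nonparametric Identification

For a candidate weight $\ell(w,z,a)$, define two families of spaces from the observed law:

$$\mathcal Z_\ell(w,a)=\Big\{q\in L^\infty:\int q(z)\frac{p(y,w,z,a)}{\ell(w,z,a)}\,dz=0\ \text{ for almost all }y\Big\},$$

$$\mathcal W_\ell(a)=\Big\{q\in L^\infty:\int q(w)\frac{p(w,z,a)}{\ell(w,z,a)}\,dw=0\ \text{ for almost all }z\Big\}.$$

Call $\ell$ *aligning* if it satisfies two conditions:

- (C1) For each $a$, the space $\mathcal Z_\ell(w,a)$ is the same for almost all $w$.
- (C2) The space $\mathcal W_\ell(a)$ is the same for all $a$.

**Theorem 1.** *Suppose Assumptions 1–5 hold.*

1. *A weight $\ell$ is aligning if and only if $L/\ell=\alpha(w)\beta(z,a)$ almost everywhere, for some weights $\alpha$ and $\beta$.*
2. *For any aligning $\ell$, the equation*

$$E\left\{\frac{h(W,t)-\ell(W,t)\,Y}{\ell(W,Z,a)}\;\middle|\;Z,A=a\right\}=0\quad\text{for almost all }t\tag{5}$$

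*has a dominated solution, and every dominated solution satisfies*

$$E\{Y(a)\}=E\left\{\frac{h(W,T)}{\ell(W,T)}\right\}.\tag{6}$$

*Hence the ACPE is identified.*

Part 1 identifies all odds ratios of $L$ between $W$ and $(Z,A)$. Within this model, the data therefore determine whether people sort on the controls.

**Remark (Restricted Sorting).** The proof needs less when part of $L$ is known to be absent.

- Suppose $L=L(w,a)$, as when $W$ is the ego's baseline behavior and people sort on behavior but not on $Z$. Restrict $\ell$ to this form and impose only (C2). Assumption 3.2 and irreducibility of the NCE are then unnecessary, so the outcome may be binary.
- Suppose $L=L(w,z)$. Restrict $\ell$ to this form and impose only (C1). Irreducibility of the NCO is then unnecessary. ∎

## 3 Categorical Negative Controls

### 3.1 Notation and Definitions

Let $U$, $W$ and $Z$ have $k\ge2$, $m$ and $n$ levels, and let $Y$ take $J\ge2$ real values. Absorb $\pi$ into $g$, and regard $f_w$ and $g_{za}$ as positive vectors in $\mathbb R^k$. With positive outcome probabilities $\rho$, put

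$$b_{way}(u)=f_w(u)\rho_a(y\mid w,u),\qquad b_{wa}=\sum_y y\,b_{way}.$$

Then

$$p(y,w,z,a)\propto L(w,z,a)\langle b_{way},g_{za}\rangle,\qquad E\{Y(a')\mid w,z,a\}=\frac{\langle b_{wa'},g_{za}\rangle}{\langle f_w,g_{za}\rangle}.\tag{7}$$

Any positive arrays $L,f,g$ define a model after normalization.

Let $F$, $G_a$ and $B_{wa}$ be the matrices with rows $f_w$, $g_{za}$ and $b_{way}$. Assumption 3 says that $G_a$ and $B_{wa}$ have rank $k$. Assumption 5 holds if $F$ has rank $k$.

The *identified set* consists of the values of $\tau(a,a')$ in all such models with at most $k$ classes that produce the observed law. These competing models need not satisfy Assumptions 3–5. The ACPE is *generically identified* if this set is a single point for Lebesgue almost every $(L,f,g,\rho)$.

### 3.2 Necessary and Sufficient Numbers of Levels

**Theorem 2.**

1. *If $J\ge k$, the ACPE is generically identified if and only if $m\ge k+1$ and $n\ge k+1$.*
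2. *Fix any $f$ and $g$ for which $\mathcal N_W$ is reducible. For almost every $(L,\rho)$, the identified set contains an open interval.*
3. *If $m\le k$, or if $(J-1)m(n-k)<n(k-1)$, the identified set contains an open interval for almost every $(L,f,g,\rho)$.*

For instance, with two latent classes and a binary outcome, two three-level controls generically suffice, although $L$ has a free value in every cell.

### 3.3 Binary Outcomes

If $J<k$, Assumption 3.2 fails and the spaces $\mathcal Z_\ell$ no longer reveal $L$. Identification is still possible, because the regression in (7) does not involve $L$.

In geometric terms, each $g_{za}$ is a point in a projective space of dimension $k-1$. Each level $w$ acts as a camera that projects these points to a line, and the observed regression $E(Y\mid w,z,a)$ records the images. We reconstruct the points and cameras within each treatment arm. The vectors $f_w$, which are common to all arms, then place the reconstructions in one coordinate system. A counterfactual mean is the image of a point from one arm in a camera from another.

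**Theorem 3.** *Let $m\ge k+1$. For every $J\ge2$, the ACPE is generically identified if*

$$n>\frac{k(k+1)}2\qquad\text{or}\qquad n\ge4k-2+\frac{k(k-1)}{m-k+1}.$$

*For $J=2$, the identified set contains an open interval for almost every parameter value if*

$$n<k+\frac{k(k-1)}{m-k+1}.$$

For a binary outcome and the smallest possible NCO, $m=k+1$, the required number of NCE levels is therefore $k(k+1)/2$ or one more. With $m=2k$, it is at most $5k$.

### 3.4 Estimation and Inference

Under the assumptions of Theorem 1, the aligning weight has a closed form. For orthogonal projection matrices $\Pi$ and $\Pi'$, let $\mathrm{sc}(\Pi,\Pi')$ be the vector $c$ with $c_1=1$ that minimizes

$$\|(I-\Pi')\,\mathrm{diag}(c)\,\Pi\|_F^2=c^\top\{\Pi\circ(I-\Pi')\}c,$$

where $\circ$ is the entrywise product. This is a linear least squares problem.

Let $\hat p$ be the cell frequencies of $N$ dyads, and fix a reference arm $a_0$. Let $\hat P_{wa}$ be the $n\times J$ matrix with entries $\hat p(y,w,z,a)$. Let $\hat k$ be the number of singular values of $\hat P_{1a_0}$ above $N^{-1/3}$. Write $\Pi[X]$ for the projection onto the $\hat k$ leading left singular vectors of a matrix $X$. The estimator has three steps.

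1. Set $\ell_1(w,\cdot,a)=\mathrm{sc}(\Pi[\hat P_{1a}],\Pi[\hat P_{wa}])$.
2. Let $X_a$ be the $m\times n$ matrix with entries $\hat p(w,z,a)/\ell_1(w,z,a)$. Set $\ell_2(\cdot,a)=\mathrm{sc}(\Pi[X_{a_0}],\Pi[X_a])$ and $\hat\ell=\ell_1\ell_2$.
3. Let $D_a$ and $H_a$ have entries $\hat p(w,z,a)/\hat\ell(w,z,a)$ and $\sum_y y\,\hat p(y,w,z,a)/\hat\ell(w,z,a)$. With $D_a^+$ the pseudoinverse truncated to rank $\hat k$, set

$$\hat\tau(a,a')=\sum_{w,z,a''}\hat\ell(w,z,a'')\,\big[(H_aD_a^+-H_{a'}D_{a'}^+)D_{a''}\big]_{wz}.$$

Set $\hat\tau=0$ if a step is undefined. Let $\Psi_k$ be the map from cell frequencies to the estimate when $\hat k=k$.

**Theorem 4.** *Suppose that $F$, $G_a$ and $B_{wa}$ have rank $k$ for all $w,a$, that Assumption 4 holds, and that $\sqrt N(\hat p-p)\to\mathrm{Normal}(0,\Lambda)$ in distribution. Then $\Pr(\hat k=k)\to1$, the map $\Psi_k$ is smooth near $p$, and*

$$\sqrt N\{\hat\tau(a,a')-\tau(a,a')\}\xrightarrow{d}\mathrm{Normal}\big(0,\ \nabla\Psi_k(p)^\top\Lambda\,\nabla\Psi_k(p)\big).$$

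*The plug-in variance estimator is consistent whenever $\Lambda$ is consistently estimated.*

For independent and identically distributed dyads, the central limit hypothesis holds with $\Lambda=\mathrm{diag}(p)-pp^\top$. The result is pointwise. We do not claim uniform validity near reducible or rank-deficient models.

## 4 Extension: Network Data

Separable ties also yield our model when the ego has several peers. Consider $N$ independent and identically distributed units. Unit $i$ has a latent trait $U_i\sim\pi_0$, a baseline record $O_i=(Y_{i1},C_i)$ with positive density $f_0(o\mid U_i)$, and independent noise $\varepsilon_i$. The baseline behavior $Y_{i1}$ is finite-valued.

Given these variables, ties form independently with symmetric probabilities $L_0(O_i,O_j)K(U_i,U_j)\in(0,1)$, where $L_0$ is a weight. The potential outcome of unit $i$ is a function of $(U_i,O_i,\varepsilon_i)$ and of the baseline behaviors assigned to its peers.

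**Proposition 1.** *Condition on unit $i$ having $d\ge1$ peers. Put $U=U_i$ and $W=O_i$, and let $A$ and $Z$ list the peers' values of $Y_{j1}$ and $C_j$. Then Assumptions 1 and 2 hold exactly. In the categorical model with $k$ classes, at least $k+1$ levels of $C_i$ and at least $k$ outcome values, Assumptions 3–5 also hold for almost all parameter values.*

In that case Theorem 1 identifies the joint effect of all $d$ peers from the law of an ego and its immediate peers. No exposure mapping is needed. To apply Theorem 4 within one network, one must also supply a central limit theorem for the cell frequencies.

## 5 Concluding Remarks

Negative controls need not be irrelevant to the choice of peers. If manifest and latent homophily are separable, sufficiently redundant controls identify the sorting on observed traits and then the peer effect. Theorem 1 depends on tie formation only through (2). It therefore also applies to other proximal analyses in which sample selection depends, through a weight, on the treatment and both proxies.

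The assumptions remain substantive. Separability excludes latent traits that change the strength of sorting on observed ones. For a continuous confounder, irreducibility requires exact redundancy, and a single Gaussian measurement does not provide it.

Several questions are open. We have not constructed an estimator for continuous confounders, or closed the gap between the bounds in Theorem 3. For the NCE, we have shown that an extra level is necessary, but not that irreducibility in every arm is.

---

# Supplementary Materials

## A Identification

### A.1 Proof of Lemma 1

Let $c$ be a multiplier, and write $c_v=c(\cdot,v)$ and $\varphi_v(\xi)=E(e^{i\xi^\top\eta}\mid V=v)$. For bounded $\psi$, define

$$(\mathcal T_{v,\xi}\psi)(u)=E\{\psi(u+\eta)e^{i\xi^\top\eta}\mid V=v\}.$$

These operators are convolutions with integrable kernels. They commute, and $(\mathcal T_{v,\xi}\psi)(u)$ is continuous in $(\xi,u)$. The Fourier symbol of $\mathcal T_{v,\xi}$ at frequency $\omega$ is $\varphi_v(\omega+\xi)$.

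Let $\chi$ be bounded with $E\{\chi(V)\varphi_V(\xi)\}=0$. The real and imaginary parts of $q(x,v)=e^{i\xi^\top x}\chi(v)$ lie in $\mathcal N_W$. Since $c$ is a multiplier,

$$E\{\chi(V)(\mathcal T_{V,\xi}c_V)(u)\}=0$$

for $\pi$-almost all $u$, and by continuity for all $u$. As $\chi$ is arbitrary, for each $(\xi,u)$ the variable $(\mathcal T_{V,\xi}c_V)(u)$ is almost surely a constant multiple of $\varphi_V(\xi)$. Using rational $(\xi,u)$ and continuity, we find that almost every pair $(v,v')$ satisfies

$$\varphi_{v'}(\xi)\,\mathcal T_{v,\xi}c_v=\varphi_v(\xi)\,\mathcal T_{v',\xi}c_{v'}\quad\text{for all }\xi.\tag{A.1}$$

In particular $\mathcal T_{v,0}c_v=\mathcal T_{v',0}c_{v'}$. Applying $\mathcal T_{v',0}$ to (A.1) and substituting this identity gives

$$\big\{\varphi_{v'}(\xi)\,\mathcal T_{v',0}\mathcal T_{v,\xi}-\varphi_v(\xi)\,\mathcal T_{v',\xi}\mathcal T_{v,0}\big\}c_v=0.$$

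For $\xi=-\omega$, the symbol of this operator at $\omega$ is $|\varphi_{v'}(\omega)|^2-|\varphi_v(\omega)|^2$.

Fix $v$ such that (A.1) holds for almost all $v'$. For each $\omega\ne0$, the hypothesis gives such a $v'$ at which this symbol is nonzero. If convolution with an integrable kernel annihilates a bounded function, then the kernel's Fourier transform vanishes on the support of the function's distributional Fourier transform (Rudin, 1991, Theorem 9.3). The Fourier transform of $c_v$ is therefore supported at the origin. So $c_v$ is a bounded polynomial, hence a constant. Equation (A.1) at $\xi=0$ shows that the constant is the same for almost all $v$. ∎

### A.2 Details on the Latent Space Example

Assumptions 1 and 2 follow from (1). After weighting by $K$, the pair $(U_1,U_2)$ is bivariate normal with nonzero correlation. Conditional expectation in either direction is injective on $L^2$, since it multiplies each Hermite polynomial by a power of the correlation. In this subsection, conditional expectations between $U_1$ and $U_2$ refer to this normal law.

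*Relevance.* In Assumption 3.1, integrate out the second component of $Z$. The Laplace characteristic function has no zeros, so $E\{\zeta(U_1)\mid U_2\}\Pr(A=a\mid U_2)=0$. Hence $\zeta=0$. In Assumption 3.2, Gaussian deconvolution shows that the image of the signed measure $\zeta(u)f(w\mid u)\pi(du)$ under $\mu_a(w,\cdot)$ is zero. That map is injective, so $\zeta=0$.

*Irreducibility.* Let $\eta$ and $V$ be half the sum and half the difference of the two errors. Given $V=v$, the density of $\eta$ is proportional to $\exp\{-2\max(|\eta|,|v|)\}$. For fixed $\omega\ne0$, its characteristic function is continuous in $v$, equals $4/(4+\omega^2)$ at $v=0$, and tends to zero as $|v|\to\infty$. Lemma 1 therefore applies to $W$.

For $Z$, put $\bar q(u_2)=\int q(z)p(z\mid u_2)\,dz$, where $p(z\mid u_2)$ is the Laplace measurement density. Then

$$\int q(z)g(z,a\mid u)\,dz=E\{\bar q(U_2)\Pr(A=a\mid U_2)\mid U_1=u\}.$$

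This vanishes exactly when $\bar q=0$. So $\mathcal N_{Z,a}$ is the same space as $\mathcal N_W$.

*Bridge.* Let $\psi_t(u)$ be the right side of (4). Writing it as an expectation over the two errors shows that it has two continuous derivatives, with polynomial bounds free of $t$. For a standard Laplace error $e$, integration by parts gives $E\{(\psi_t-\psi_t'')(u+e)\}=\psi_t(u)$. Thus $h_a(w,t)=\psi_t(w_1)-\psi_t''(w_1)$ is a dominated bridge. ∎

### A.3 Proof of Theorem 1

Let $\ell$ be a weight and put $R=L/\ell$. By Assumptions 1 and 2,

$$\frac{p(y,w,z,a)}{\ell(w,z,a)}=R(w,z,a)\int\rho_a(y\mid w,u)f(w\mid u)g(z,a\mid u)\pi(du).\tag{A.2}$$

*Part 1.* For bounded $q$, the function $\zeta(u)=\int q(z)R(w,z,a)g(z,a\mid u)\,dz$ is bounded. By (A.2), Fubini's theorem and Assumption 3.2, $q\in\mathcal Z_\ell(w,a)$ if and only if $\zeta=0$. This holds for all $w$ outside a null set that does not depend on $q$. Thus

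$$\mathcal Z_\ell(w,a)=R(w,\cdot,a)^{-1}\,\mathcal N_{Z,a}.\tag{A.3}$$

Suppose (C1) holds, and fix $w_0$ outside the exceptional null sets. By (A.3), $R(w,\cdot,a)/R(w_0,\cdot,a)$ is a multiplier of $\mathcal N_{Z,a}$ for almost every $w$. By Assumption 4 it is constant in $z$. Hence, for some weights $\alpha_a$ and $\beta$,

$$R(w,z,a)=\alpha_a(w)\beta(z,a)\quad\text{almost everywhere}.\tag{A.4}$$

Conversely, (A.3) and (A.4) imply (C1).

Now assume (A.4). A bounded $q$ lies in $\mathcal W_\ell(a)$ exactly when, for almost all $z$,

$$\int\Big\{\int q(w)\alpha_a(w)f(w\mid u)\,dw\Big\}g(z,a\mid u)\pi(du)=0.$$

By Assumption 3.1, $\mathcal W_\ell(a)=\alpha_a^{-1}\mathcal N_W$. If (C2) holds, each ratio $\alpha_a/\alpha_{a'}$ is a multiplier of $\mathcal N_W$ and hence constant. Absorbing these constants into $\beta$ gives $R=\alpha(w)\beta(z,a)$. Conversely, this form implies (C2). Neither converse uses Assumption 4.

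*Part 2.* Let $R=\alpha\beta$. For dominated $h$, define

$$\zeta_t(u)=\int\{R(w,t)h(w,t)-L(w,t)\mu_a(w,u)\}f(w\mid u)\,dw.$$

Since $L$ and $R$ are weights, Jensen's inequality gives $\zeta_t\in L^2(\pi)$. By (A.2), the left side of (5) at $Z=z$ equals

$$\frac{\beta(z,a)}{\beta(t)\,p(z,a)}\int\zeta_t(u)g(z,a\mid u)\pi(du).$$

By Assumption 3.1, $h$ solves (5) if and only if $\zeta_t=0$ for almost all $t$, that is, if and only if $Rh$ solves (4). So $h_a/R$ is a dominated solution. For any dominated solution,

$$\begin{aligned}E\left\{\frac{h(W,T)}{\ell(W,T)}\right\}&=\iiint R(w,t)h(w,t)f(w\mid u)g(t\mid u)\,dw\,dt\,\pi(du)\\&=\iiint L(w,t)\mu_a(w,u)f(w\mid u)g(t\mid u)\,dw\,dt\,\pi(du)=E\{Y(a)\}.\end{aligned}$$

Given $R=\alpha\beta$, this part uses neither Assumption 3.2 nor Assumption 4.

For the remark after the theorem, note that (A.4) holds automatically when $R$ is free of $z$. When $R$ is free of $a$, (A.4) for a single arm already gives $R=\alpha\beta$. ∎

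### A.4 Proof of Theorem 2

The exceptional parameter sets in this proof and the next are semialgebraic, so Fubini's theorem applies to them.

*Part 2.* Take a nonconstant $c$ and a matrix $M$ satisfying (3). In arm $a$ only, make the replacements

$$g_{za}\mapsto e^{\epsilon M}g_{za},\qquad b_{way}^\top\mapsto e^{\epsilon c_w}b_{way}^\top e^{-\epsilon M},\qquad L(w,z,a)\mapsto e^{-\epsilon c_w}L(w,z,a).$$

By (3), the identity $\sum_yb_{way}=f_w$ is preserved. Positivity is preserved for small $|\epsilon|$, and the observed law (7) is unchanged. The derivative of $\tau(a,a')$ at $\epsilon=0$ is a negative multiple of

$$\sum_{w,z}L(w,z,a)\langle b_{wa'},(M-c_wI)g_{za}\rangle+\sum_{w,z}\sum_{a''\ne a}L(w,z,a'')\langle b_{wa},(M-c_wI)g_{za''}\rangle.$$

Because $c$ takes at least two values, $(M-c_wI)g_{1a}\ne0$ for some $w$. The expression is therefore a nonzero polynomial in $(L,\rho)$, and it is nonzero almost everywhere. This proves part 2.

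*Part 3.* If $2\le m\le k$, the rows of almost every $F$ are independent and part 2 applies. If $m=1$, use the same perturbation with $c=0$, $f_1^\top M=0$ and $Mg_{1a}\ne0$.

Now let $m\ge k+1$ and $(J-1)m(n-k)<n(k-1)$. We construct a smooth curve of values of $(\rho_a,g_{\cdot a})$, with $f$ and the other arms fixed, that has two properties. The conditional law of $Y$ given $(W,Z,A)$ is constant along it, and some conditional effect $E\{Y(a)-Y(a')\mid w,z,a''\}$ has nonzero derivative.

This suffices. We can adjust $L$ along the curve to keep the law of $(W,Z,A)$ fixed. The derivative of $\tau$ is then a nonzero linear form in that law, so it is nonzero for almost every $L$.

If $n<k$, then almost surely some vector is orthogonal to every $g_{za}$ but not to $g_{1a'}$. Add a small multiple of it to $b_{1ay}$ and subtract the same from $b_{1ay'}$, where $y\ne y'$. This changes $E\{Y(a)\mid W=1,Z=1,A=a'\}$ and no observed conditional law.

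If $n\ge k$, normalize each $g_{za}$ to lie in the simplex. The parameters $(\rho_a,g_{\cdot a})$ have dimension $mk(J-1)+n(k-1)$. This exceeds the dimension $mn(J-1)$ of the conditional laws in arm $a$. The map between them is rational, so it has locally constant rank at almost every point. Through such a point passes a curve with nonzero velocity on which the map is constant.

Some $g_{za}$ has nonzero velocity. Otherwise the velocity of each $b_{way}$ would be orthogonal to all the $g_{za}$, which span $\mathbb R^k$. For almost every parameter value, the map

$$g\mapsto\big(\langle b_{wa'},g\rangle/\langle f_w,g\rangle\big)_{w\le m}$$

has injective differential on the simplex at each $g_{za}$, because $m\ge k-1$ and the $b_{wa'}$ vary freely in an open set. Hence some $E\{Y(a')\mid w,z,a\}$ has nonzero derivative, while $E\{Y(a)\mid w,z,a\}$ is fixed.

*Part 1.* Necessity follows from part 3. For sufficiency, let $m,n\ge k+1$ and $J\ge k$. For almost every parameter value, $F$, $G_a$ and $B_{wa}$ have rank $k$, and the rows of $F$ and of each $G_a$ are in general position. Assumptions 1–5 then hold.

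Consider a competing model with at most $k$ classes, marked by primes. The matrix $\{p(y,w,z,a)\}_{z,y}$ has rank $k$, so $G_a'$ and $B_{wa}'$ have rank $k$. The competitor thus satisfies Assumption 3, and $L'$ is aligning by the converse statements in Section A.3.

Theorem 1 for the true model gives $L/L'=\alpha\beta$. Hence $F'G_a'^\top$ has rank $k$, so the competitor satisfies Assumption 5. Part 2 of Section A.3 now applies to both models with $\ell=L'$, and (6) gives them the same ACPE. ∎

### A.5 Proof of Theorem 3

The negative statement is Theorem 2.3 with $J=2$, since

$$m(n-k)-n(k-1)=(m-k+1)(n-k)-k(k-1).$$

For the positive statement, we use three standard facts about semialgebraic sets and maps (van den Dries, 1998):

- A semialgebraic set of positive Lebesgue measure has nonempty interior.
- A semialgebraic map does not increase dimension. On a set of dimension $\delta$, the values with an infinite fiber form a set of dimension less than $\delta$.
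- A semialgebraic relation has a semialgebraic selection. On an open domain, the selection is $C^3$ on a dense open subset.

Put $r=k-1$ and $s=m-r\ge2$. Fix an arm and drop its index. The observed regression is $\nu_w(g_z)$, where

$$\nu_w(g)=\frac{\langle b_w,g\rangle}{\langle f_w,g\rangle}.$$

The parameters $(f,b,g)$ range over an open set. A *representation* of the regression is any real triple $(f',b',g')$ of arrays of $k$-vectors, with nonzero denominators, that gives the same values. Models with fewer classes are padded with zeros. Two camera systems are *equivalent* if

$$M^\top f_w'=\alpha_wf_w,\qquad M^\top b_w'=\alpha_wb_w\tag{A.5}$$

for an invertible $M$ and nonzero scalars $\alpha_w$.

**Step 1: rank of the Jacobian.** We show that, with $n_0$ columns, the map $(f,b,g)\mapsto\{\nu_w(g_z)\}$ has Jacobian rank at least

$$\delta=2mk+n_0k-m-n_0-(k^2-1)$$

almost everywhere. We do this for $n_0=k(k+1)/2$, and also for some $n_0\le4k-3+k(k-1)/s$. The minors are rational functions, so it is enough to check one real point, which need not be positive.

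Take $f_w=(1,0)$, $b_w=(0,\sigma_w)$ and $g_z=(1,x_z)$, with $x_z\in\mathbb R^r$ and linear forms

$$\sigma_i(x)=x_i\quad(i\le r),\qquad\sigma_{r+l}(x)=\sum_{i=1}^r i^{\,l-1}x_i\quad(l\le s).$$

Consider variations that fix the first coordinates of all $f_w$ and $g_z$. The variation of $\nu_w(g_z)$ is

$$\psi_w(x_z)-\sigma_w(x_z)\lambda_w(x_z)+\sigma_w(\dot x_z),\tag{A.6}$$

where the affine function $\psi_w$ is the variation of $b_w$ and the linear form $\lambda_w$ is that of $f_w$. Impose also $\psi_i=0$ and $\lambda_i(e_i)=0$ for $i\le r$. These are $r(r+1)+r=k^2-1$ conditions, so a space of dimension $\delta$ remains. We choose the $x_z$ so that (A.6) is injective on it.

Suppose (A.6) vanishes. The first $r$ rows give $\dot x_{z,i}=x_{z,i}\lambda_i(x_z)$. The other rows then say that, at every $x=x_z$ and for each $l\le s$,

$$\psi_{r+l}(x)-\sigma_{r+l}(x)\lambda_{r+l}(x)+\sum_{i=1}^r i^{\,l-1}x_i\lambda_i(x)=0.$$

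Take as the first $2r+1$ points $0$ and $\pm e_i$. On each coordinate axis the last sum vanishes, and what remains is a quadratic with three zeros. Hence $\psi_{r+l}=0$ and $\lambda_{r+l}=0$.

Write $\lambda_{ij}=\lambda_i(e_j)$ and $v_i=(1,i,\dots,i^{s-1})$. Any $s$ or fewer of the $v_i$ are independent. Each further point $x$ imposes

$$\sum_{i\ne j}v_i\lambda_{ij}x_ix_j=0.$$

For a center $i$ and a set $I$ not containing $i$, take $x=e_i+\epsilon\sum_{j\in I}e_j$. After division by $\epsilon$, the equation tends as $\epsilon\to0$ to

$$v_i\sum_{j\in I}\lambda_{ij}+\sum_{j\in I}v_j\lambda_{ji}=0.\tag{A.7}$$

Injectivity is an open condition. It therefore suffices to find a list of equations (A.7) that forces all $\lambda_{ij}$ to vanish.

One list takes $I=\{j\}$ for each pair $j<i$. It gives $n_0=2r+1+\binom r2=k(k+1)/2$.

A second list is built in two rounds. In the first round, for each center $i$, partition $\{1,\dots,i-1\}$ into as few blocks $I$ of size at most $s-1$ as possible. Equation (A.7) gives $\lambda_{ji}=0$ for all $j<i$, and $\sum_{j\in I}\lambda_{ij}=0$ for each block. The number of blocks is $b^*\le\binom r2/(s-1)+r$. In each block, mark all but one of the entries $\lambda_{ij}$.

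In the second round, for each center $j$, partition the indices $i>j$ with $\lambda_{ij}$ marked into as few blocks of size at most $s$ as possible. The first term of (A.7) is already zero for these blocks, so all marked entries vanish. The block sums from the first round then force the remaining entries to vanish. The total number of equations is at most

$$b^*+\frac{\binom r2-b^*}{s}+r\le\frac{r(r-1)}s+2r.$$

Thus $n_0\le4k-3+k(k-1)/s$. Under either hypothesis of the theorem, one of the two lists has $n\ge n_0+1$.

**Step 2: finitely many camera systems.** For a representation of the first $n_0$ columns, stack the matrices $D=\{\langle f_w',g_z'\rangle\}$ and $H=\{\langle b_w',g_z'\rangle\}$. Rescale each pair $(f_w',b_w')$ and each $g_z'$ so that the first row and column of $D$ consist of ones.

The resulting $2m\times n_0$ matrices of rank at most $k$ form a semialgebraic set $\Theta$ of dimension

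$$k(2m+n_0-k)-(m+n_0-1)=\delta.$$

Those of rank less than $k$ form a subset of smaller dimension. The regression is the entrywise ratio $H/D$. Let $\mathcal E$ be the set of regressions that have infinitely many preimages in $\Theta$, or a preimage of rank less than $k$. Then $\dim\mathcal E<\delta$.

The parameters whose regression lies in $\mathcal E$ form a null set. Otherwise they would contain an open set, whose image has dimension at least $\delta$ by Step 1. A factorization of a rank-$k$ matrix through $\mathbb R^k$ is unique up to an invertible matrix. So, almost surely, the first $n_0$ columns leave only finitely many camera systems up to equivalence.

**Step 3: one more column removes the false systems.** Let $(f',b')$ be one of these systems, with ratios $\nu_w'$. Suppose that, for a set of $g$ of positive measure, some $g'$ satisfies $\nu_w'(g')=\nu_w(g)$ for all $w$. We show that (A.5) holds. It then follows that almost every $g_{n_0+1}$ excludes all inequivalent systems.

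By semialgebraic selection, in affine charts of projective space there is a $C^3$ map $\Phi$ on an open ball in $\mathbb R^r$ with $\nu_w'\circ\Phi=\nu_w$ for all $w$. For almost every $(f,b)$, we may shrink the ball so that any $r$ of the differentials $d\nu_1,\dots,d\nu_{r+2}$ are independent on it. In particular, $d\Phi$ is invertible.

We claim that $\Phi$ is a projective map. If $r=1$, then $\Phi=(\nu_1')^{-1}\circ\nu_1$ and the claim holds. Let $r\ge2$, fix a point, and define the quadratic map $\Gamma(v)=(d\Phi)^{-1}d^2\Phi(v,v)$.

The level sets of $\nu_w$ and $\nu_w'$ lie in hyperplanes. If $d\nu_w(v)=0$, the line in direction $v$ lies in a level set of $\nu_w$, so its image lies in a level hyperplane of $\nu_w'$. Therefore

$$d\nu_w(v)=0\quad\Longrightarrow\quad d\nu_w\{\Gamma(v)\}=0.\tag{A.8}$$

Choose coordinates $v^1,\dots,v^r$ on the tangent space in which the $r+2$ differentials are proportional to

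$$v^1,\ \dots,\ v^r,\qquad\sum_iv^i,\qquad\sum_ic_iv^i.$$

By general position, the $c_i$ are nonzero and distinct. The first $r$ cases of (A.8) give $\Gamma^i(v)=v^i\gamma_i(v)$ for linear forms $\gamma_i$. The last two cases, applied to $e_i-e_j$ and to $c_je_i-c_ie_j$ respectively, show that $\gamma_i=\gamma_j$ at both vectors. These vectors span the same plane as $e_i$ and $e_j$. Hence $\gamma_i(e_j)=\gamma_j(e_j)$ for all $i,j$, and the forms $\gamma_i$ coincide.

Thus $\Gamma(v)$ is a linear form times $v$ at every point. In the original chart, with subscripts on $\Phi$ for partial derivatives, this says that

$$\Phi_{ij}=\theta_i\Phi_j+\theta_j\Phi_i$$

for $C^1$ functions $\theta_i$. Put $Q_{ij}=\partial_j\theta_i-\theta_i\theta_j$. For $i\ne j$, the identity $\partial_j\Phi_{ii}=\partial_i\Phi_{ij}$ reads

$$2Q_{ij}\Phi_i=Q_{ii}\Phi_j+Q_{ji}\Phi_i.$$

So $Q_{ii}=0$ and $2Q_{ij}=Q_{ji}$, and exchanging $i$ and $j$ gives $Q=0$. We may therefore write $\theta_i=-\partial_i\log\kappa$. All second derivatives of $\kappa$ and of $\kappa\Phi$ then vanish, which proves the claim.

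Now $\Phi$ is induced by an invertible matrix $M$, and $\nu_w'(Mg)=\nu_w(g)$ on an open set. Almost surely $f_w$ and $b_w$ are independent, so $\nu_w$ is a ratio of linear forms in lowest terms. This gives (A.5).

**Step 4: points and treatment arms.** Almost surely, the vectors $b_w-\nu_w(g_z)f_w$ span $g_z^\perp$ for every $z$. By (A.5), they are orthogonal to $M^{-1}g_z'$. So $g_z'$ is a nonzero multiple of $Mg_z$.

Apply Steps 1–3 and this observation to each arm of a competing model, obtaining matrices $M_a$. The vectors $f_w$ and $f_w'$ do not depend on the arm. By (A.5), every $f_w$ is an eigenvector of $M_{a'}^\top M_a^{-\top}$. Some $k+1$ of the $f_w$ are in general position, so this matrix is scalar.

After rescaling, the same $M$ and the same $\alpha_w$ therefore serve all arms. Hence, for all $w,z,a,a'$,

$$\frac{\langle b_{wa'}',g_{za}'\rangle}{\langle f_w',g_{za}'\rangle}=\frac{\langle b_{wa'},g_{za}\rangle}{\langle f_w,g_{za}\rangle}.$$

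By (7), all conditional counterfactual means agree. Averaging over the observed law of $(W,Z,A)$ gives the same ACPE. ∎

### A.6 Proof of Proposition 1

Define

$$\kappa(o,u)=\int K(u,v)f_0(o\mid v)\pi_0(dv),\qquad\lambda(w,u)=\int L_0(w,o)\kappa(o,u)\,do<1.$$

Given $(U_i,O_i)$, the records of the other units, together with their ties to $i$, are independent across units. List the peers in order of their labels, and integrate out their latent traits and all other units. The joint law of $(U,W)$ and the peers' records $o_1,\dots,o_d$ is proportional to

$$\Big\{\prod_{j=1}^dL_0(w,o_j)\Big\}\Big\{f_0(w\mid u)\,[1-\lambda(w,u)]^{N-1-d}\Big\}\Big\{\prod_{j=1}^d\kappa(o_j,u)\Big\}\pi_0(du).$$

After normalization, this is (2). The noise $\varepsilon_i$ is independent of all these variables and of the ties, which gives Assumption 1.

In the categorical model, it suffices that each $B_{wa}$ has rank $k$, and that $F$ and each $G_a$ have $k+1$ rows in general position. Each requirement follows from the nonvanishing of polynomials in the parameters, and these polynomials are not identically zero.

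- For $F$, evaluate them at $K=0$, where the rows are $f_0(w\mid\cdot)$.
- For $G_a$, take $K$ positive and nonsingular, and vary only the first peer's $C_j$. The resulting rows are the images of at least $k+1$ vectors $f_0(o\mid\cdot)$ under one invertible matrix.
- For $B_{wa}$, choose $k$ linearly independent outcome distributions. ∎

## B Asymptotic Properties of the Estimator

### Proof of Theorem 4

The population version of $\hat P_{wa}$ is proportional to $\mathrm{diag}\{L(w,\cdot,a)\}G_aB_{wa}^\top$ and has rank $k$. Its singular values are estimated with error $O_p(N^{-1/2})$. Hence $\Pr(\hat k=k)\to1$.

We next evaluate the three steps at $\hat p=p$. The column space of $P_{wa}$ is $\mathrm{diag}\{L(w,\cdot,a)\}\,\mathrm{col}(G_a)$. By irreducibility, the quadratic form in the first step vanishes exactly on the line spanned by $L(w,\cdot,a)/L(1,\cdot,a)$. Thus

$$\ell_1(w,z,a)=\frac{L(w,z,a)\,L(1,1,a)}{L(1,z,a)\,L(w,1,a)}.$$

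The column space of $X_a$ is then $\mathrm{diag}\{L(\cdot,1,a)\}\,\mathrm{col}(F)$. The same argument in the second step gives

$$\ell_1\ell_2=\frac{L(w,z,a)\,L(1,1,a_0)}{L(1,z,a)\,L(w,1,a_0)}.$$

The ratio of $L$ to this weight has the form $\alpha(w)\beta(z,a)$. Absorb the normalizing constant into $\beta$. Let $\tilde F$, $\tilde B_a$ and $\tilde G_a$ have rows $\alpha(w)f_w$, $\alpha(w)b_{wa}$ and $\beta(z,a)g_{za}$. Then $D_a=\tilde F\tilde G_a^\top$ and $H_a=\tilde B_a\tilde G_a^\top$. Since $\tilde F$ and $\tilde G_a$ have full column rank,

$$H_aD_a^+D_{a''}=\tilde B_a\tilde G_{a''}^\top.$$

By (7), $\Psi_k(p)=\tau(a,a')$.

It remains to check smoothness. Leading rank-$k$ projections and truncated pseudoinverses are smooth near a matrix of rank $k$, because its $k$th and $(k+1)$st singular values are separated. Each population quadratic form above is positive semidefinite, and its null space is spanned by one positive vector. Deleting its first row and column therefore leaves a positive definite matrix, so the minimizer subject to $c_1=1$ is smooth nearby. The remaining operations divide only by quantities that are positive at $p$.

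Hence $\Psi_k$ is smooth near $p$. The delta method gives the limit law, and continuity of $\nabla\Psi_k$ gives consistency of the plug-in variance estimator. ∎
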